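# On the Realizability of Reduced Rank Hypersurfaces of Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reduced rank hypersurface germ condition (RRHGC) tests a single coefficient matrix in order to exclude curved hypersurfaces from the reduced rank set of a strictly bilinear system. The test is one-sided, because an invariant hypersurface of the matrix need not occur in any system. In this paper, we determine which real matrices are coefficients of a system, with any number of inputs, that has full rank at some point and loses rank along a curved hypersurface. The criterion is necessary and sufficient for every spectrum. Besides conditions on Jordan blocks and on sums of two eigenvalues, it contains a new one: the existence of a chain of eigenvalue relations leading from an eigenvalue to its conjugate. For integer matrices, the criterion is NP-complete in general and decidable in polynomial time when there are fewer than twelve nonreal eigenvalues. We also characterize the matrices for which full rank at one point always implies near-controllability. An example illustrates the results.

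## I. Introduction

Lie algebras have been the main tool in the controllability theory of bilinear systems since the 1970s [1], [2]. For a system without drift and with unconstrained inputs, the reachable sets are the orbits of a connected matrix group. If the Lie algebra rank condition holds at one point, it holds outside a proper algebraic set, called the reduced rank set. The hypersurfaces in this set are what can disconnect the state space.

Zhao and Tie studied this set through near-transitivity in [3]. In [4], they obtained near-controllability criteria for systems with drift when its hypersurfaces are hyperplanes. Curved hypersurfaces are excluded there by means of the RRHGC. A matrix $B$ satisfies the RRHGC if $\dot x=Bx$ has an invariant irreducible cone of degree between $2$ and $n$ with a regular real point. In [5], they characterized the RRHGC by five conditions for real spectra, and by a search over Darboux polynomials otherwise.

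However, a cone that is invariant under one matrix need not be a reduced rank hypersurface of any system. For instance, $B=\operatorname{diag}(0,1,3)$ preserves $x_1^2x_3=x_2^3$. We shall see that no system containing $B$ and having full rank somewhere loses rank along this or any other curved hypersurface. This leads to the question of the present paper: *which matrices actually occur in systems with a curved reduced rank hypersurface?* We call such matrices realizable. Non-realizability is the strongest possible test that uses one coefficient matrix.

Theorem 2 answers the question for all real matrices, with no restriction on the number of inputs. For real spectra, quadrics account for every realizable matrix. For nonreal spectra, a hypersurface can also arise from an arbitrarily long chain of relations joining an eigenvalue to its conjugate. The main work is to prove that the resulting list of mechanisms is complete, whatever Lie algebra the system generates. The chains make realizability NP-complete (Theorem 3).

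A representation with an open orbit is a prehomogeneous vector space in the sense of Sato and Kimura [6]. The closest constructions known to us are the prehomogeneous cubics of Kogiso and Nakashima [7]. Our polynomial (8) is a real form of one of their chain cubics when $w_1\ne w_2$, and (6) extends their circular cubics of even length. Decomposing a system's Lie algebra under $\operatorname{ad}B$ is a device of Jurdjevic and Kupka [8]. Lemma 4 adapts the coordinatewise normalization of Borel orbits in [9], and is analogous to Ringel's theorem on tree modules [10]. We also use Kempf's instability theorem [11] and the forbidden-pair encoding of [12].

Section II proves the criterion, first for separated spectra and then in general. Section III gives an algorithm, its complexity, and an example. Section IV contains concluding remarks.

## II. Analysis of Realizability via Spectrum Classification

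### A. Problem Formulation

Consider the strictly bilinear system

$$\dot x=\sum_{i=1}^m u_iB_ix,\qquad x\in\mathbb R^n,\quad u_i\in\mathbb R. \tag{1}$$

Let $\mathfrak L$ be the Lie algebra generated by $B_1,\dots,B_m$. The reduced rank set is
$$\mathcal R=\{x\in\mathbb R^n:\mathfrak Lx\neq\mathbb R^n\}.$$

Call a real polynomial $q$ *admissible* if it is homogeneous and irreducible, has degree at least two, and has a real zero at which $\nabla q\ne0$. Such a polynomial changes sign. It is irreducible over $\mathbb C$, since otherwise $q=\pm f\bar f$. Its real zeros near a regular zero are Zariski dense in the complex hypersurface $q=0$.

**Definition 1 (Realizability).** A matrix $B\in\mathbb R^{n\times n}$ is *realizable* if there exist a system (1) with $B_1=B$ and an admissible $q$ such that:

1. $\mathcal R\neq\mathbb R^n$;
2. $\mathcal R$ contains all real zeros of $q$ near some regular real zero.

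Write $\mathcal L_Xq=\nabla q^TXx$ and
$$\mathfrak g_q=\{X\in\mathbb C^{n\times n}:\mathcal L_Xq\in\mathbb Cq\}.$$
This is the Lie algebra of the algebraic group that preserves $q$ up to a scalar. We identify matrices with linear vector fields.

**Lemma 1.** *$B$ is realizable if and only if there is an admissible $q$ such that*

$$B\in\mathfrak g_q,\qquad \mathfrak g_qx=\mathbb C^n\ \text{ for some }x\in\mathbb C^n. \tag{2}$$

*Proof.* (Necessity) The complex points at which $\mathfrak L$ has reduced rank form a proper algebraic set. By Zariski density it contains $q=0$, which is therefore one of its irreducible components. For $X\in\mathfrak L$, the flow $e^{tX}$ preserves this set, and hence each component. Thus $\mathfrak L\subset\mathfrak g_q$.

(Sufficiency) Let $B_2,\dots,B_m$ be a basis of $\mathfrak g_q$ consisting of real matrices. By (2), the rank is full on a nonempty Zariski open set, so it is full at a real point. At a regular zero $x$ of $q$, the space $\mathfrak Lx$ is annihilated by $\nabla q(x)$. ∎

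**Remark 1.** In Lemma 1, $q$ divides a nonzero $n\times n$ minor with linear entries. Hence $\deg q\le n$, and every realizable matrix satisfies the RRHGC. If $q$ does not involve a coordinate $x_j$, then $\mathfrak g_q$ contains all fields $x_k\partial_{x_j}$. It is therefore enough to check the rank in (2) in the variables that occur in $q$.

**Lemma 2.** *If $B$ is realizable, then the matrix induced by $B$ on some real quotient space satisfies (2) with an admissible $q$ for which $\mathfrak g_q$ contains no matrix of rank one.*

*Proof.* Take $q$ from Lemma 1. The subspace $V_0=\{v:\partial_vq=0\}$ is stable under conjugation and under $\mathfrak g_q$. Thus $q$ and (2) pass to the quotient by $V_0$, and we may assume $V_0=0$. A field of rank one has the form $\ell\,\partial_v$ with $\ell$ linear. If $\ell\,\partial_vq=cq$, then irreducibility gives $c=0$, so $v\in V_0$. ∎

### B. Open Orbits of Reductive Groups

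Algebraic groups and modules are taken over $\mathbb C$, and *real* means defined over $\mathbb R$. For standard facts we refer to [13], [14]. For a group $H$, we denote its identity component by $H^0$, the stabilizer of $x$ by $H_x$, and its unipotent radical by $\mathrm U(H)$. The Lie algebra of $\mathrm U(H)$ is $\mathfrak u(H)$. The character group of $H$, tensored with $\mathbb Q$, is $\mathsf X(H)$.

For a real torus $T$, let $A(T)$ be the identity component of the group of real points of its maximal split subtorus. A character and its conjugate agree on $A(T)$. A cocharacter $\mu$ grades every module $E$, and $E_{\ge d}$ denotes the sum of the pieces of weight at least $d$. The connected subgroup of $H$ with Lie algebra $\mathfrak h_{\ge0}$ is $P_\mu(H)$.

Let a connected reductive group $L$ act linearly on $E$ with an open orbit $\Omega$. Let $\mathcal D$ be the set of irreducible hypersurfaces contained in $E\setminus\Omega$. For $x\in\Omega$, there is an exact sequence
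$$0\to\mathbb Q^{\mathcal D}\to\mathsf X(L)\to\mathsf X(L_x)\to0 .$$
The first map sends a hypersurface to the character of its equation [6, §4]. The last map is onto because $\Omega$ has trivial Picard group [15, §3].

By a *twist* $\sigma$ we mean an antilinear bijection of $E$ together with an antilinear automorphism of $L$ such that $\sigma(gx)=\sigma(g)\sigma(x)$. It need not be an involution. If $\sigma$ is a twist and $g\in L$, then $g\sigma$ is a twist with the same action on $\mathcal D$ and $\mathsf X(L)$. If $\sigma x=x$, the exact sequence gives

$$\#\{D\in\mathcal D:\sigma D=D\}=\operatorname{tr}(\sigma|\mathsf X(L))-\operatorname{tr}(\sigma|\mathsf X(L_x)). \tag{3}$$

Call $\sigma$ *balanced* if it maps no simple ideal of $\mathfrak l$ to itself. Suppose that a balanced $\sigma$ preserves the centralizer $Z$ of a torus of $L$. Then $\sigma$ is balanced on $Z$, and

$$\operatorname{tr}(\sigma|\mathsf X(Z))=\operatorname{tr}(\sigma|\mathsf X(L)). \tag{4}$$

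Indeed, $\mathsf X(Z)$ is the direct sum of $\mathsf X(L)$ and one summand for each simple ideal of $\mathfrak l$, and $\sigma$ permutes these ideals without fixing any.

A real reductive group is called *balanced* if complex conjugation is balanced. This means that its real semisimple Lie algebra is a complex Lie algebra regarded as real. Its real maximal tori are then conjugate under its group of real points. Each of them contains a maximal split torus and lies in a real Borel subgroup.

**Lemma 3.** *Suppose that $L$ has an open orbit in a direct sum of submodules $E=E^+\oplus E^-$, and that a balanced twist $\sigma$ interchanges $E^+$ and $E^-$. Then $\sigma$ fixes no element of $\mathcal D$.*

*Proof.* We use induction on $\dim E$. Let $C$ be the torus of all maps that act by a scalar on each isotypic component of $E^+$ and on each isotypic component of $E^-$. Replace $L$ by the product of $C$ and the image of $L$ in $GL(E)$. This does not change $\Omega$, since $C$ commutes with $L$. Now $\mathsf X(L)=\mathsf X(C)$, and $\sigma$ fixes none of these components. Hence $\operatorname{tr}(\sigma|\mathsf X(L))=0$.

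Take $x\in\Omega$ and a maximal torus $Q$ of $H=L_x$. After multiplying $\sigma$ by an element of $L$, we may assume that it preserves $x$ and $Q$. We claim that
$$\operatorname{tr}(w\sigma|\mathsf X(Q))=0\qquad\text{for all }w\in N_H(Q).$$

This is clear if $Q$ is trivial. Otherwise the fixed space $E^Q$ is smaller than $E$. Taking $Q$-fixed vectors in $\mathfrak lx=E$ shows that the centralizer $Z$ of $Q$ has the open orbit $Zx$ in $E^Q$. Since $Q$ is a central maximal torus of $Z_x$, we have $\mathsf X(Z_x)=\mathsf X(Q)$. The claim now follows from (3), (4), and the induction hypothesis for $(Z,E^Q,w\sigma)$.

The group $N_H(Q)$ acts on $\mathsf X(Q)$ through a finite group, whose invariants form $\mathsf X(H)$. Averaging the claim over this finite group gives $\operatorname{tr}(\sigma|\mathsf X(H))=0$. The lemma follows from (3). ∎

**Lemma 4.** *Let $Z$ be a real connected reductive group, and let $A=A(T)$ for a maximal split torus $T$. Let $E$ be a real module with a real basis of $A$-weight vectors. Then every open orbit $\mathcal O$ of $Z(\mathbb R)^0$ in $E(\mathbb R)$ contains a point whose nonzero coordinates have linearly independent weights.*

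*Proof.* Write $Z(\mathbb R)^0=ANK$ by the Iwasawa decomposition, with $K$ compact. Order the basis so that $N$ is lower unitriangular. We choose coordinates $x_1,x_2,\dots$ successively.

Let $\Sigma_j$ be the real affine space whose first $j$ coordinates are $x_1,\dots,x_j$. Let $A_j$ and $N_j$ be its stabilizers in $A$ and $N$. Both are connected, and $A_j$ normalizes $N_j$. We keep the weights of the nonzero chosen coordinates independent, and we maintain
$$\Sigma_j\cap\mathcal O=A_jN_jC_j$$
for a nonempty compact set $C_j$. For $C_0$ take a $K$-orbit in $\mathcal O$.

Let $t$ be the next coordinate on $\Sigma_j$. The group $A_j$ scales $t$, and $N_j$ translates it. There are three cases.

*Case 1: $N_j$ moves $t$.* Put $x_{j+1}=0$. Obtain $C_{j+1}$ by moving each point of $C_j$ to $t=0$ along a fixed one-parameter subgroup of $N_j$.

*Case 2: $N_j$ fixes $t$, and $t$ has a zero on $\Sigma_j\cap\mathcal O$.* Put $x_{j+1}=0$ and $C_{j+1}=C_j\cap\{t=0\}$.

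*Case 3: $N_j$ fixes $t$, and $t$ has no such zero.* If $A_j$ also fixed $t$, then $t(\Sigma_j\cap\mathcal O)=t(C_j)$ would be a nonempty compact open subset of $\mathbb R$. Hence the weight of $t$ is nontrivial on $A_j$, that is, independent of the weights already used. Let $x_{j+1}$ be any value of $t$ on $C_j$. Obtain $C_{j+1}$ by moving the points of $C_j$ with $t/x_{j+1}>0$ to $t=x_{j+1}$ along a fixed one-parameter subgroup of $A_j$.

In each case both properties persist. The last $\Sigma_j$ is the required point. ∎

We next recall Kempf's theorem [11, Theorems 3.4 and 4.2, Corollary 3.5]. Let a connected reductive group act on an affine variety. Let $O$ be a closed invariant subvariety, and let $x\notin O$ be a point whose orbit closure meets $O$. For a cocharacter $\mu$ with $\lim_{t\to0}\mu(t)x\in O$, let $a(x,\mu)$ be the least order at $t=0$ of $f(\mu(t)x)$, over the regular functions $f$ vanishing on $O$. Fix an invariant length on cocharacters. Then:

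- The ratio $a(x,\mu)/\|\mu\|$ attains its maximum.
- All maximizers define the same parabolic subgroup $P(x)$, and $P(gx)=gP(x)g^{-1}$.
- Every maximal torus of $P(x)$ contains a maximizer.
- If all the data, including the length, are real, then there is a real maximizer.

**Lemma 5.** *Let $L$ be a real connected balanced reductive group with a real maximal torus $T_0$. Suppose that $L$ has an open orbit $\Omega$ in a real module $E=E^+\oplus\overline{E^+}$, where $E^+$ is a submodule. Let $\mathcal B$ be a spanning set of $E(\mathbb R)$ consisting of nonzero vectors $v+\bar v$, each $v$ being a $T_0$-weight vector. Then there exist a real vector $y$, a real torus $Q\subset T_0$, a real cocharacter $\mu$ of $Q\cap[L,L]$, and an integer $d\ge1$ such that:*

1. *$R=L_y^0$ is reductive and balanced, with maximal torus $Q$;*
2. *$y$ is a linear combination of $Q$-fixed elements of $\mathcal B$ whose weights on $A(T_0)$ are linearly independent;*
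3. *$y+E_{\ge d}$ meets $\Omega$, and every $g\in L$ that maps a point of this intersection into the intersection lies in $P_\mu(L)$.*

*Proof.* The variety $Y=E\setminus\bigcup_{D\in\mathcal D}D$ is affine and has a dense orbit. It therefore has a unique closed orbit $O$. Take a real $x\in\Omega$.

We first obtain property 3. If $x\in O$, take $y=x$, $\mu$ trivial and $d=1$.

Suppose that $x\notin O$. The closure of $[L,L]x$ meets $O$. Otherwise, the $[L,L]$-invariant regular functions vanishing on $O$ would form a nonzero $L$-module, which contains an $L$-eigenfunction. Its zero set would be a hypersurface of $Y$ disjoint from $\Omega$, and there is none.

Apply Kempf's theorem to $[L,L]$ and take a real maximizer $\mu$. Put $d=a(x,\mu)$ and $y=\lim_{t\to0}\mu(t)x$. Suppose that $x=y+x_j+\cdots$, where $x_j$ has weight $j$ with $0<j<d$ and the omitted terms have higher weights. Then $x_j$ is tangent to $O$ at $y$, so $x_j=Xy$ for some $X\in\mathfrak l$ of weight $j$. Replacing $x$ by $e^{-X}x$ removes $x_j$ and changes neither $y$ nor $a(x,\mu)$. Repeating this step shows that $y+E_{\ge d}$ meets $\Omega$.

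Every point $x'$ of this intersection satisfies $a(x',\mu)\ge d$. The maximal ratio is constant on $\Omega$, since the center of $L$ preserves $O$. Hence $\mu$ is a maximizer for $x'$. An element of $L$ that maps one such point to another therefore normalizes $P_\mu(L)$, and so belongs to it.

We now prove property 2. The group $R=L_y^0$ is reductive by Matsushima's criterion, since $O$ is affine. Choose a real maximal torus $Q$ of $R$ containing $\mu$. After conjugating $y$, $\mu$ and $Q$ by an element of $L(\mathbb R)$, we may assume $Q\subset T_0$.

We claim that $Y\cap E^Q\subset O$. Suppose that $z\in Y\cap E^Q$ lies outside $O$, and apply Kempf's theorem to $L$. Then $Q\subset P(z)$, so some maximizer $\nu$ commutes with $Q$. It does not lie in $Q$, because it moves $z$. The limit of $\nu(t)z$ is a point of $O$ fixed by both $Q$ and $\nu$. This is impossible, since stabilizers on $O$ have rank $\dim Q$.

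It follows that $E^Q\subset\mathfrak ly$. Thus the orbit of $y$ under the centralizer $Z$ of $Q$ is open in $E^Q$. Choose a basis of $E^Q$ from $\mathcal B$. By Lemma 4, an element of $Z(\mathbb R)^0$ moves $y$ to a point with property 2. This preserves $Q$, $\mu$ and property 3.

It remains to prove that $R$ is balanced. Let $\sigma$ be complex conjugation and let $w\in N_R(Q)$. Apply Lemma 3, (3) and (4) to $(Z,E^Q,w\sigma)$ at $y$. This gives
$$\operatorname{tr}(w\sigma|\mathsf X(Q))=\operatorname{tr}(\sigma|\mathsf X(L)),$$
which does not depend on $w$. Let $\alpha$ be a root of $R$, with reflection $s_\alpha$. Comparing $w$ with $s_\alpha w$ yields $\langle w\bar\alpha,\alpha^\vee\rangle=0$ for all $w$. The Weyl orbit of a root spans the root space of its simple ideal. Hence $\alpha$ and $\bar\alpha$ belong to different simple ideals. ∎

### C. Separated-Spectrum Case

A set of nonreal numbers that is closed under conjugation is *separated* if its elements have distinct imaginary parts and only conjugate elements share a real part. We say that $B$ has a *separated spectrum* if its eigenvalues are simple, nonreal, and form a separated set.

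**Definition 2 (Conjugating Chain).** A *conjugating chain* of $B$ consists of nonreal eigenvalues $\beta_j,\gamma_j,\delta_j$, $1\le j\le r$, such that

$$\beta_{j+1}-\beta_j=\gamma_j-\delta_j\quad(1\le j\le r),\qquad \beta_{r+1}=\bar\beta_1, \tag{5}$$

and the following conditions hold:

1. No two of the *nodes* $\beta_1,\dots,\beta_r$ are equal or conjugate;
2. None of the *labels* $\gamma_j,\delta_j$ is equal or conjugate to a node;
3. The list $(\delta_j)$ is obtained from the list $(\gamma_j)$ by conjugating some terms and reordering.

**Remark 2.** In a separated set, a chain has $r\ge3$. If $r=1$, then $\beta_1$ is real or shares its imaginary part, up to sign, with a label. If $r=2$, then $\gamma_1$ and $\delta_1$ have different real parts. Hence $\gamma_2$ and $\delta_2$ are equal or conjugate to $\delta_1$ and $\gamma_1$, respectively. In each of the four cases, (5) again makes a node real or gives it the imaginary part of a label up to sign.

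The labels also belong to at least three conjugate pairs. Otherwise all steps would change the real part by the same absolute amount, and the two neighbors of the rightmost node would have equal real parts. A separated set containing a chain thus has at least twelve elements.

For each eigenvalue $\lambda$, fix a nonzero linear form $z_\lambda$ with $\mathcal L_Bz_\lambda=\lambda z_\lambda$ and $z_{\bar\lambda}=\bar z_\lambda$. In complex computations, $z_\lambda$ and $\bar z_\lambda$ are independent variables when $\lambda$ is nonreal.

**Theorem 1 (Separated-Spectrum Case).** *Every real matrix with a conjugating chain is realizable. Conversely, every realizable matrix with a separated spectrum has a conjugating chain.*

*Proof.* (Sufficiency) Let $\phi_1$ be the product of the $z_{\gamma_j}$ over the terms that are conjugated in Condition 3. Define $\phi_{j+1}=\phi_jz_{\delta_j}/z_{\gamma_j}$. Then $\phi_{r+1}=\bar\phi_1$. Multiply all $\phi_j$ by one real Laurent monomial so that the $\phi_j$ and $\bar\phi_j$ become monomials with no common factor. With $\zeta_j=z_{\beta_j}$, set

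$$q=\sum_{j=1}^r\left(\zeta_j\phi_j+\bar\zeta_j\bar\phi_j\right). \tag{6}$$

This polynomial is real and homogeneous. Its degree is at least two because $\phi_1\ne\phi_2$. It is linear in the node variables with coprime coefficients, so it is irreducible. Setting the node variables to $0$ and the label variables to $1$ gives a regular real zero. By (5), all its monomials have the same eigenvalue under $\mathcal L_B$, so $B\in\mathfrak g_q$.

The fields $z_{\delta_j}\partial_{\zeta_j}-z_{\gamma_j}\partial_{\zeta_{j+1}}$ and their conjugates annihilate $q$. At the point where all variables equal $1$, they span the vectors with coordinate sum zero in the $2r$ node directions. Simultaneous scaling of the node variables gives the remaining node direction. Finally, any scaling of a label variable can be compensated by scalings of the node variables. Hence (2) holds.

(Necessity) The spectrum of a quotient is again separated. By Lemma 2, we may thus assume that (2) holds and that $\mathfrak g_q$ contains no matrix of rank one. Suppose that there is no chain. We shall restrict $q$ to smaller and smaller affine spaces on which it still changes sign, and reach a contradiction.

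Let $\Lambda$ be the spectrum, and let $(e_\lambda)$ be an eigenbasis with $\bar e_\lambda=e_{\bar\lambda}$. Let $G$ be the connected algebraic group with Lie algebra $\mathfrak g_q$, and let $T$ be the identity component of its diagonal subgroup. Since $B\in\mathfrak t$ has simple eigenvalues, $T$ is a real maximal torus, and every $T$-stable subspace of $\mathbb C^n$ is a coordinate subspace. Denote the weight of $e_\lambda$ by $\omega_\lambda$. We write weights additively, so that $\omega_\lambda(B)=\lambda$.

*Step 1: The group $G/\mathrm U(G)$ is balanced.* Let $\alpha$ be one of its roots, and take a weight vector of weight $\alpha$ in $\mathfrak g_q$. For each nonzero entry of this matrix, $\alpha(B)=\lambda-\lambda'$ for the corresponding eigenvalues $\lambda\ne\lambda'$. By separation, $\alpha(B)$ is not real. If it were purely imaginary, then $\lambda'=\bar\lambda$ and $\lambda$ would be unique, so the matrix would have rank one.

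The roots with $\operatorname{Re}\alpha(B)>0$ therefore form a positive system that is stable under conjugation. If a simple ideal were stable under conjugation, its highest root would be real on $B$. Hence there is no such ideal.

*Step 2: A complex structure.* Call a set $S=\bar S\subset\Lambda$ *free* if the restrictions of the $\omega_s$ to $A(T)$, one for each conjugate pair in $S$, are linearly independent. For a free $S$, form a graph on $\Lambda\setminus S$ by joining $\beta$ and $\beta'$ whenever
$$\omega_{\beta'}-\omega_\beta=\omega_\gamma-\omega_\delta\qquad\text{for some }\gamma,\delta\in S.$$

No path joins a vertex to its conjugate. To see this, take a shortest path of this kind. Evaluation at $B$ gives (5), and Conditions 1 and 2 of Definition 2 hold. Add the relations along the path and restrict to $A(T)$. The left-hand side vanishes, so freeness gives Condition 3. The path would thus be a chain.

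Conjugation therefore fixes no component of the graph. Choose one component from each conjugate pair of components. Put $Je_\beta=\mathrm ie_\beta$ on the chosen components and $Je_\beta=-\mathrm ie_\beta$ on the others. Then $J$ commutes with conjugation, and $J^2=-1$.

Let $p$ be a real vector with support $S$, and put $T_0=T_p^0$. Let $\chi$ be a nontrivial character of $T_0$, and let $\mathfrak p\subset\mathfrak g_q$ be a $T$-stable subspace. The weight space $(\mathfrak pp)_\chi$ is spanned by vectors $Xp$, where $X\in\mathfrak p$ has a $T$-weight $\alpha$ that restricts to $\chi$. Every $\beta$ in the support of $Xp$ satisfies $\omega_\beta=\alpha+\omega_s$ for some $s\in S$. These $\beta$ lie outside $S$, because $\chi$ is nontrivial, and they are pairwise adjacent. Consequently,

$$J(\mathfrak pp)_\chi=(\mathfrak pp)_\chi. \tag{7}$$

*Step 3: Slices.* Consider triples $(P,p,M)$, where $P$ is a real connected algebraic group with $T\subset P\subset G$, $M\subset\mathbb C^n$ is a real $P$-submodule, and $p$ is a real vector with free support. Let $H$ be the identity component of the stabilizer of $p+M$ in $P$. Call the triple a *slice* if:

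- (a) $q$ takes both signs on the real points of $p+M$;
- (b) $H$ has an open orbit in $p+M$;
- (c) $\mathrm U(H)\subset\mathrm U(P)$, the group $H/\mathrm U(H)$ is balanced, and $T_0=T_p^0$ is a maximal torus of $H$.

By Step 1, $(G,0,\mathbb C^n)$ is a slice. Fix a slice with $\dim M$ minimal. By (a), $M\neq0$.

*Step 4: A quotient with one open real orbit.* Let $M_1$ be a maximal proper real $P$-submodule of $M$. Then $\mathrm U(P)$ acts trivially on $M/M_1$. Put
$$M_2=M_1+\mathfrak u(H)p,\qquad E=M/M_2,$$
and define $\pi:p+M\to E$ by $\pi(p+v)=v+M_2$.

By (c), $\mathrm U(H)$ acts on $(p+M)/M_1$ as the full group of translations by $M_2/M_1$. A real Levi subgroup $L\supset T_0$ of $H$ thus acts affinely on $E$, with an open orbit $\Omega$. Being reductive, $L$ has a fixed point, so its linear action also has an open orbit. The linear action has no nonzero $T_0$-fixed vector, since the orbit of such a vector would be a second closed orbit.

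Hence $\pi(p)=0$ is the only $T_0$-fixed point of the affine action, and this action is linear. In particular, $\mathfrak hp\subset M_2$. Since $\mathfrak h=\{X\in\mathfrak p:Xp\in M\}$, we obtain
$$M_2=M_1+(\mathfrak pp\cap M).$$
By (7), $J$ acts on every weight space $E_\chi$. Thus $\dim E_\chi$ is even whenever $\chi=\bar\chi$.

Take a real Borel subgroup of $L$ containing $T_0$. Let $F=\bigoplus_\chi F_\chi$ be the span of the highest weight vectors of $E$. If $\chi=\bar\chi$, then the summands with highest weights $\psi$ and $\bar\psi$ contribute equally to $\dim E_\chi$. Descending induction on $\chi$ therefore shows that $\dim F_\chi$ is even whenever $\chi=\bar\chi$. Hence $F=F^+\oplus\overline{F^+}$ for a $T_0$-stable subspace $F^+$. The submodule $E^+$ generated by $F^+$ satisfies $E=E^+\oplus\overline{E^+}$.

By Lemma 3, no irreducible hypersurface in $E\setminus\Omega$ is real. The real points of $E\setminus\Omega$ then have codimension at least two. It follows that $\Omega(\mathbb R)$ is connected, and is a single orbit of $L(\mathbb R)^0$.

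*Step 5: A smaller slice.* Apply Lemma 5, taking for $\mathcal B$ the nonzero images of the vectors $ce_\lambda+\bar ce_{\bar\lambda}\in M$, $c\in\mathbb C$. We obtain $y$, $Q$, $\mu$, $d$ and $R$. Lift $y$ term by term to a real vector $\tilde y\in M$, and put
$$p'=p+\tilde y,\qquad M'=M_1+M_{\ge d},\qquad P'=P_\mu(P)\,\mathrm U(P).$$

The space $M'$ is a real $P'$-submodule. It is smaller than $M$, because $\mu$ lies in $[L,L]$ and so has determinant one on $M/M_1$. The weights in the support of $p$ vanish on $A(T_0)$, while those of $\tilde y$, one per conjugate pair, are independent there. Hence $p'$ has free support. Moreover, $Q$ fixes $p'$.

We verify (a)–(c) for $(P',p',M')$, denoting its group by $H'$. Note that
$$\pi^{-1}(y+E_{\ge d})=\mathrm U(H)(p'+M'),$$
and that the same identity holds for real points.

For (a), choose real points of $\pi^{-1}(\Omega)$ at which $q$ has opposite signs. By Step 4 and Lemma 5, the connected group $H(\mathbb R)^0$ moves each of them into $p'+M'$. This does not change the sign of $q$.

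For (b), the open $H$-orbit meets $p'+M'$ in a nonempty open subset, by the same identity. Suppose that $h\in H$ maps one point of this subset to another. By property 3 of Lemma 5, the $L$-component of $h$ lies in $P_\mu(L)$. Thus $h\in P'$, and $h$ stabilizes $p'+M'$. The stabilizer is therefore transitive on this open subset.

For (c), we have $\mathfrak l\cap\mathfrak u(P)=0$, and hence
$$\mathfrak h'\subset\mathfrak h\cap\mathfrak p'=\mathfrak u(H)\oplus\mathfrak l_{>0}\oplus\mathfrak l_0 .$$
Consider the homomorphism $\mathfrak h'\to\mathfrak l_0$ given by projection. Its kernel lies in $\mathfrak u(P')$, and its image annihilates $y$. Conversely, let $X\in\mathfrak l_0$ satisfy $Xy=0$. Then $Xp'\in M_2=M_1+\mathfrak u(H)p'$, so $X$ can be corrected by an element of $\mathfrak u(H)$ to lie in $\mathfrak h'$.

The image is thus the Lie algebra of the centralizer of $\mu$ in $R$. This centralizer is reductive and balanced, with maximal torus $Q$. It follows that $\mathrm U(H')\subset\mathrm U(P')$, that $H'/\mathrm U(H')$ is balanced, and that $H'$ has rank $\dim Q$. Since $Q\subset T_{p'}^0\subset H'$, property (c) holds.

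We have found a slice with $\dim M'<\dim M$, contrary to minimality. Therefore $B$ has a chain. ∎

### D. General-Spectrum Case

A *resonance* of $B$ is an equality
$$\lambda_1+\lambda_2=\lambda_3+\lambda_4$$
between eigenvalues such that the sets of numbers $\{\lambda_1,\lambda_2\}$ and $\{\lambda_3,\lambda_4\}$ are disjoint. The two terms on one side may be equal. Conditions (R1)–(R4) below are those of [5], now applied to the complex Jordan form.

**Theorem 2 (General-Spectrum Case).** *A matrix $B\in\mathbb R^{n\times n}$ is realizable if and only if it satisfies at least one of the following conditions:*

- **(R1)** *Some Jordan block has size at least three.*
- **(R2)** *At least two Jordan blocks have size at least two.*
- **(R3)** *Some eigenvalue has geometric multiplicity at least three.*
- **(R4)** *At least two distinct eigenvalues have geometric multiplicity at least two.*
- **(S1)** *There is a resonance in which the common sum, or at least one of the four terms, is real.*
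- **(S2)** *There is a conjugating chain.*

*Proof.* (Sufficiency) Let $q(x)=\langle x,x\rangle$ be a quadratic form. Then $\mathfrak g_q$ contains the identity and all maps $x\mapsto\langle a,x\rangle b-\langle b,x\rangle a$. These have full rank wherever $q\ne0$. Hence any real indefinite form $q$ of rank at least three with $B\in\mathfrak g_q$ proves realizability.

*Cases (R1)–(R4).* Suppose that a nonreal eigenvalue $\lambda$ is repeated. There are then independent linear forms with $\dot z_1=\lambda z_1+\varepsilon z_2$ and $\dot z_2=\lambda z_2$, where $\varepsilon\in\{0,1\}$. Take $q=\operatorname{Im}(z_1\bar z_2)$.

Otherwise, these four conditions concern real eigenvalues only. In the last coordinates of the relevant Jordan blocks, take the respective quadrics of [5]:
$$x_2^2-2x_1x_3,\qquad z_1w_2-z_2w_1,\qquad z_1^2+z_2^2-z_3^2,\qquad z_1w_1+z_2w_2 .$$

*Case (S1).* Suppose first that some resonance has a real sum. If one side, say $\{\lambda_1,\lambda_2\}$, is not closed under conjugation, take $q=\operatorname{Im}(z_{\lambda_1}z_{\lambda_2})$. If both sides are closed under conjugation, take $q=z_{\lambda_1}z_{\lambda_2}-z_{\lambda_3}z_{\lambda_4}$.

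Suppose now that no resonance has a real sum. Two distinct nonreal eigenvalues with the same imaginary part would give the resonance $\lambda+\bar\eta=\bar\lambda+\eta$. Two distinct nonconjugate eigenvalues with the same real part would give $\lambda+\bar\lambda=\eta+\bar\eta$. Hence neither occurs.

Let $\tau+\lambda=\eta_1+\eta_2$ be a resonance with $\tau$ real. Then $\lambda$ is nonreal and $\eta_1\neq\bar\eta_2$. By the preceding paragraph, neither $\eta_j$ is real or equal to $\bar\lambda$. With $t=z_\tau$, $z=z_\lambda$ and $w_j=z_{\eta_j}$, where possibly $w_1=w_2$, set

$$q=2tz\bar z-\bar zw_1w_2-z\bar w_1\bar w_2 . \tag{8}$$

We have $\mathcal L_Bq=(\tau+\lambda+\bar\lambda)q$. The polynomial is linear in $t$ with coprime coefficients, and $t=w_1=w_2=0$, $z=1$ is a regular zero. So $q$ is admissible.

The fields
$$z\,\partial_{w_j}+\frac12\frac{\partial(w_1w_2)}{\partial w_j}\,\partial_t$$
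and their conjugates annihilate $q$. Arbitrary weights on $t,z,\bar z$ extend to a diagonal element of $\mathfrak g_q$: give $w_j$ the mean of the weights of $t$ and $z$, and give $\bar w_j$ the mean of those of $t$ and $\bar z$. Together these fields have full rank at $t=z=1$, $w_1=w_2=0$.

*Case (S2).* This is the first assertion of Theorem 1.

(Necessity) Let $B$ be realizable, and suppose that (R1)–(R4) and (S1) fail. They also fail on every quotient, and a chain of a quotient is a chain of $B$. By Lemma 2, we may assume that (2) holds and that $\mathfrak g=\mathfrak g_q$ contains no matrix of rank one.

The nilpotent part of $B$ lies in the algebraic Lie algebra $\mathfrak g$. Its rank is at most one because (R1) and (R2) fail, so it is zero. Since (R3) and (R4) fail, $B$ has at most one repeated eigenvalue, and this eigenvalue is double and real.

Suppose that $B$ has a real eigenvalue $\tau$, chosen to be the double one if there is one. Write $\mathbb C^n=V_\tau\oplus V'$, where $V_\tau$ is its eigenspace and $V'$ is the sum of the other eigenlines $V_\lambda$. The number $\tau$ occurs in no resonance. Thus the eigenspaces of $\operatorname{ad}B$ for $\pm(\lambda-\tau)$ consist of maps between $V_\tau$ and $V_\lambda$. These have rank at most one, so $\mathfrak g$ contains no nonzero map of this kind.

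Consequently $\mathfrak g=\mathfrak g_0\oplus\mathfrak g_1$, where $\mathfrak g_0$ is the centralizer of $B$ and $\mathfrak g_1\subset\mathfrak{gl}(V')$. Each $X\in\mathfrak g_0$ has the form $X_\tau\oplus X'$ with $X'$ diagonal. We have $[X_\tau,\mathfrak g_1]=0$, and $[X_\tau,Y]=[X,Y]$ for $Y\in\mathfrak g_0$. Hence $X_\tau$ normalizes $\mathfrak g$. Its flow preserves the complex reduced rank set of $\mathfrak g$, and therefore the component $q=0$. Thus $X_\tau\in\mathfrak g$.

It follows that $\mathfrak g$ is the direct sum of an algebra acting on $V_\tau$ and an algebra acting on $V'$. Fix $(y_\tau,y')$ in the open orbit. Semi-invariance of $q$ gives
$$q(x_\tau,x')\,q(y_\tau,y')=q(x_\tau,y')\,q(y_\tau,x')$$
on that orbit, and hence identically. Since $q$ is irreducible and involves every variable, $V'=0$. But a form of degree at least two in at most two variables is reducible over $\mathbb C$, a contradiction.

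Thus all eigenvalues are simple and nonreal. Since no resonance has a real sum, the spectrum is separated. Theorem 1 gives (S2). ∎

**Remark 3.** For a real spectrum, (S2) cannot hold, and (S1) is condition (R5) of [5] restricted to degree two. Relations of higher degree in (R5) therefore never make a matrix realizable on their own. This proves the assertion about $\operatorname{diag}(0,1,3)$ in Section I.

System (1) is *nearly controllable* if, outside a set of Lebesgue measure zero, every state can be steered to every other.

**Corollary 1.** *The following are equivalent for $B\in\mathbb R^{n\times n}$:*

1. *Every system (1) with $B_1=B$ and $\mathcal R\neq\mathbb R^n$ is nearly controllable;*
2. *$B$ has a separated spectrum and no conjugating chain.*

*Proof.* By Theorem 2, statement 2 says exactly that $B$ has no real eigenvalue and is not realizable. If it fails, then (2) holds with a real $q$ that is linear or admissible. The system formed from the real matrices of $\mathfrak g_q$ preserves the sign of $q$, so statement 1 fails.

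Suppose that statement 2 holds and $\mathcal R\ne\mathbb R^n$. If $\mathcal R$ had dimension $n-1$, it would contain a regular piece of an irreducible real homogeneous hypersurface. As in Lemma 1, this hypersurface would be $B$-invariant. Degree one would give a real eigenvalue, and higher degree would make $B$ realizable. Hence $\mathcal R$ has codimension at least two. Its complement is connected and is a union of open orbits, so it is a single orbit. ∎

## III. Algorithm, Complexity and Example

Theorem 2 and Remark 2 yield the following procedure.

**Algorithm 1: Verification of realizability**

*Input:* A matrix $B\in\mathbb R^{n\times n}$.
*Output:* YES if and only if $B$ is realizable.

1. Compute the eigenvalues and the complex Jordan block sizes.
2. If one of (R1)–(R4) holds, return YES.
3. Compare the sums of two eigenvalues. If (S1) holds, return YES.
4. If there are fewer than twelve nonreal eigenvalues, return NO.
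5. For $r=3,\dots,\lfloor n/2\rfloor$, search the lists of eigenvalues for a solution of Definition 2. If one is found, return YES.
6. Return NO.

For integer matrices, Steps 1–4 take polynomial time. Conditions (R1)–(R4) can be read from the invariant factors of $B$. The sums of two eigenvalues are the eigenvalues of the integer matrix $B\otimes I+I\otimes B$, so they can be compared exactly by root isolation. The next theorem shows that Step 5 has no polynomial-time replacement unless P = NP.

**Theorem 3.** *Deciding whether an integer matrix, given in binary, is realizable is NP-complete. It remains so for block diagonal matrices with $2\times2$ blocks and a separated spectrum.*

*Proof.* A chain can be checked in polynomial time, so the problem is in NP. For hardness, we reduce from 3SAT.

*The graph.* Following the idea of [12], assign two parallel paths to each variable, one for each truth value. Assign three parallel paths to each clause, one for each literal. Join these bundles in series, and close the series by one more path containing a marked edge $e_0$. Give all paths the same sufficiently large even length. The resulting graph is simple and bipartite.

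For each occurrence of a literal, choose an edge on its clause path and an edge on the variable path that falsifies it. Call these two edges a *forbidden pair*. Choose all such edges so that no two share a vertex or are joined by an edge. The formula is satisfiable if and only if some cycle through $e_0$ contains no forbidden pair.

*The matrix.* Orient the edges. Put $\varepsilon_{e_0}=-1$ and $\varepsilon_e=1$ otherwise. For $e=(v,w)$, define
$$\xi_e=c_e+1+\mathrm i(\varepsilon_e\theta_w+\theta_v),\qquad \eta_e=c_e+\mathrm i(\varepsilon_e\theta_w-\theta_v).$$
For each forbidden pair $e=(v,w)$, $f=(v',w')$, require

$$c_f=c_e+1,\qquad\theta_{w'}=\theta_v+\theta_w+\theta_{v'}, \tag{9}$$

so that $\eta_f=\xi_e$. Let all remaining $c_e$ and $\theta_v$ be distinct members of $10,10^2,10^3,\dots$, taken in order. Let $\Lambda$ consist of the $\xi_e$, the $\eta_e$ and their conjugates. Let $B$ have one block $\left[\begin{smallmatrix}a&-b\\ b&a\end{smallmatrix}\right]$ for each pair $a\pm\mathrm ib$ in $\Lambda$. This construction takes polynomial time.

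A signed sum of at most four $\theta_v$ vanishes only trivially or by one of the relations (9). Since the only edges among $v,w,v',w'$ are $e$ and $f$, the spectrum is separated.

*The resonances.* Group the eigenvalues into families according to the power of ten in their real parts. Comparing real parts shows that every resonance equates two differences, each taken within a family, with common real part $0$, $1$ or $2$. Real part $0$ is excluded by separation. The differences with real part $2$ have the imaginary parts $\pm2(\theta_{v'}+\theta_v)$ and $\pm2(\theta_{v'}+\theta_w)$, which are all distinct.

Let a star denote an optional conjugation. For $e=(v,w)$, the four differences $\xi_e^*-\eta_e^*$ are $1\pm2\mathrm i\theta_v$ and $1\pm2\mathrm i\theta_w$. Hence every resonance has the form

$$\xi_e^*-\eta_e^*=\xi_f^*-\eta_f^*=1+2\mathrm i\rho\theta_v, \tag{10}$$

where $e\neq f$ share the vertex $v$ and $\rho=\pm1$. Conjugating $\eta_e^*$ in the first difference replaces $v$ by the other endpoint of $e$ and multiplies $\rho$ by $\varepsilon_e$. Conjugating $\xi_e^*$ does the same with the factor $-\varepsilon_e$.

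*From a cycle to a chain.* Let $e_1,\dots,e_r$ be a cycle through $e_0$ without a forbidden pair. Going around it, we can choose $\beta_j=\xi_{e_j}^*$ and $s_j=\eta_{e_j}^*$ such that
$$\beta_j-\bar s_j=\beta_{j+1}-s_{j+1}.$$
The sign $\rho$ changes exactly once, so $\beta_{r+1}=\bar\beta_1$ and $s_{r+1}=\bar s_1$. Taking $\gamma_j=s_{j+1}$ and $\delta_j=\bar s_j$ gives a chain. Condition 2 holds because there is no forbidden pair.

*From a chain to a cycle.* In this paragraph we identify conjugate eigenvalues, so that the nodes form a cycle. Each step of a chain is a resonance (10). Its two nodes are $\xi_e$ and $\xi_f$, or $\eta_e$ and $\eta_f$, or the two numbers of a single edge.

The last case is impossible. One of those two numbers belongs to no other edge, and its partner cannot be a label. Both steps at that node would then lead to the partner, so $r\le2$, contrary to Remark 2.

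Next, both steps at a node use the same edge for that node. This could fail only at a node $\xi_e=\eta_f$. In that event $\eta_e$ would occur exactly once among all labels, contrary to Condition 3.

The nodes thus correspond to distinct edges $e_1,\dots,e_r$, and they are either all the $\xi_{e_j}$ or all the $\eta_{e_j}$. These edges contain no forbidden pair, since its shared number would be both a node and a label.

Now follow $(v,\rho)$ in (10) from the first step around the chain to the conjugate of the first step. At each node, either the pair is unchanged or $v$ crosses the edge of that node. The crossed edges form a closed trail along which $\rho$ changes sign. The trail has even length, so in both cases the product of its $\varepsilon_e$ is $-1$. It therefore contains $e_0$, and hence a cycle through $e_0$ without a forbidden pair.

By Theorem 1, $B$ is realizable if and only if the formula is satisfiable. ∎

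**Example 1.** Let $B\in\mathbb R^{12\times12}$ be given in complex coordinates by $\dot\zeta_j=\beta_j\zeta_j$ and $\dot w_j=s_jw_j$, where
$$(\beta_1,\beta_2,\beta_3)=(3+4\mathrm i,\ 4+11\mathrm i,\ 5+7\mathrm i),\qquad (s_1,s_2,s_3)=(2\mathrm i,\ 1+5\mathrm i,\ 2-9\mathrm i).$$
The spectrum is separated, so Algorithm 1 reaches Step 5. There it finds the chain
$$\begin{aligned}\beta_2-\beta_1&=s_2-\bar s_1=1+7\mathrm i,\\ \beta_3-\beta_2&=s_3-\bar s_2=1-4\mathrm i,\\ \bar\beta_1-\beta_3&=\bar s_1-\bar s_3=-2-11\mathrm i,\end{aligned}$$
and returns YES. Up to a factor of two, (6) becomes
$$q=\operatorname{Re}\left(\zeta_1w_2w_3+\bar w_1\zeta_2w_3+\bar w_1\bar w_2\zeta_3\right),\qquad\mathcal L_Bq=6q .$$
Over $\mathbb C$, this is the circular cubic of [7] with six triangles. The example shows that (S2) cannot be omitted from Theorem 2, and that the number twelve in Remark 2 is sharp.

Now delete the coordinate $\zeta_3$. The resulting $10\times10$ matrix still satisfies the RRHGC, with the cubic $\operatorname{Re}(\zeta_1w_2w_3)$. Nevertheless, Algorithm 1 returns NO at Step 4. By Corollary 1, every strictly bilinear system that contains this matrix and has full rank at one point is nearly controllable.

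## IV. Conclusion

We determined the real matrices that occur in a strictly bilinear system with full rank at some point and a curved reduced rank hypersurface. For real spectra, invariant quadrics decide the question. For general spectra, exactly two further mechanisms are needed: the cubics (8) and the conjugating chains. The chains make the decision problem NP-complete, although it is solvable in polynomial time when there are fewer than twelve nonreal eigenvalues. The criterion can replace the RRHGC wherever that condition is used to exclude curved hypersurfaces, and no test based on one coefficient matrix alone excludes them in more cases.
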